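# Restarting Projects in the Maximin Linear Programming Knapsack Problem With Extended GUB Constraints

Claude

*Autonomous unpublished manuscript*

■ Abstract ■

When the budget of the maximin linear programming knapsack problem with extended generalized upper bound (GUB) constraints grows, the optimal solution may drop a project and later fund it again. We ask how far a cardinality bound $k$ must be raised so that the original optimal value can be matched at every budget while the total increase of each variable is at most $r$. In the worst case the answer is exactly $2k-1$ for $r=1$, and $k+(1+o(1))k/(4r)$ when $r$ and $k/r$ both tend to infinity. If each class has its own matroid constraint, multiplying the ranks by 8 suffices for $r=1$. If $m$ classes share a single bound $k\ge3$, the answer for $r=1$ becomes $\Theta(mk)$.

Keyword : Maximin Problem, LP Knapsack Problem, GUB Constraint, Parametric Optimization, Resource Augmentation

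## 1. Introduction

Won [14] introduced the following linear programming (LP) knapsack problem:

$$\text{(P)}\quad\text{maximize } z=\min_{i\in M}\Big\{\sum_{j\in N_i}c_{ij}x_{ij}\Big\}\tag{1}$$

$$\text{subject to }\sum_{i\in M}\sum_{j\in N_i}a_{ij}x_{ij}\le b,\tag{2}$$

$$\sum_{j\in N_i}x_{ij}\le k_i,\quad i\in M,\tag{3}$$

$$0\le x_{ij}\le1,\quad j\in N_i,\ i\in M.\tag{4}$$

Here $M=\{1,\dots,m\}$ is a set of departments with disjoint sets $N_i$ of projects. The benefits $c_{ij}$, costs $a_{ij}$ and bounds $k_i$ are positive integers. We treat the budget $b\ge0$ as a parameter and write $z^*(b)$ for the optimal value.

Won's algorithm raises the budget from zero, adding and exchanging projects as it goes. Its path can therefore be read as a funding policy. Under ordinary GUB constraints, where $k_i=1$, a dropped project is never needed again. Under the extended constraints (3), a project may have to be started $k_i$ times. Restarting a project is undesirable, so we ask how much additional room in (3) prevents it without any loss of benefit.

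A *plan* assigns a vector $x(b)$ satisfying (4) to every $b\ge0$. It may depend on the whole instance and need not be continuous. It is *lossless* if every $x(b)$ satisfies (2) and has objective value at least $z^*(b)$. In particular, a lossless plan has $x(0)=0$.

The *load* of department $i$ is $\sup_b\sum_jx_{ij}(b)$. The number of *starts* of a project is its total increase,

$$\sup_{0\le b_0\le b_1\le\cdots\le b_T}\ \sum_{t=1}^T\big(x_{ij}(b_t)-x_{ij}(b_{t-1})\big)^+ .$$

Thus a partial restart counts in proportion to its size. For positive integers $k$ and $r$, let $\kappa(k,r)$ be the infimum of the numbers $K$ such that every instance with all $k_i=k$ has a lossless plan with loads at most $K$ and at most $r$ starts per project. We prove that

$$\kappa(k,r)=\begin{cases}2k-1,& r=1,\\[2pt] k+(1+o(1))\,\dfrac{k}{4r},& r\to\infty,\ k/r\to\infty,\\[6pt] k+\dfrac{k-r}{k-1},& k\ge2,\ (k+1)/2\le r\le k.\end{cases}\tag{5}$$

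The upper bounds apply to each department separately when the $k_i$ differ.

Earlier parametric work concerns the exact optimal path. Won [14] follows it in time cubic in the number $n$ of projects. Cong, Xu and Zhou [5] compute the whole curve for the maximum sum objective under cardinality and matroid constraints. The exchanges within a department correspond to the $k$-level of an arrangement of lines. For its size, Dey [6] proves an upper bound $O(nk^{1/3})$ and Tóth [13] a lower bound $ne^{\Omega(\sqrt{\log k})}$. Eppstein [7] proves a lower bound $\Omega(nk^{1/3})$ for general matroids of rank $k$. These bounds count all exchanges together and allow no additional room.

Cohen et al. [4] and Gupta et al. [8] trade the quality of a solution against the cost of changing it, for arbitrarily changing weights. The count behind the inequality $\kappa(k,1)\le2k-1$ is a standard observation about levels, and related bounds occur in the coloring of half-planes [2, 12]. To our knowledge, the function $\kappa$ has not been studied.

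In section 2, we reduce the construction of plans to single departments, prove a general lower bound, and obtain the first and third cases of (5). Section 3 proves the second case. In section 4, we treat matroid constraints and a bound shared by all departments. Section 5 gives a numerical example.

## 2. Restarts Under a Cardinality Constraint

Fix a department and omit the index $i$. Let $Q$ be the polytope defined by its constraints (3) and (4). For a *price* $p\ge0$, define the *surplus* of project $j$ and the optimal surplus by

$$s_j(p)=pc_j-a_j,\qquad \phi(p)=\max_{x\in Q}s(p)\cdot x .$$

A *schedule* is a right-continuous step function $y:[0,\infty)\to[0,1]^N$, with finitely many jumps, such that $s(p)\cdot y(p)\ge\phi(p)$ for all $p$. Necessarily $y(0)=0$.

**Lemma 1.** Given a schedule for each department, there is a lossless plan in which each department moves forward along the polygonal path through the successive values of its schedule. This remains true if each $Q$ is any polytope in the unit cube that contains $0$.

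**Proof.** Suppose that $y$ jumps at $p$. By continuity of $s$ and $\phi$, its values before and after the jump both have surplus at least $\phi(p)$ at price $p$. So does every point of the segment between them. Letting $p\to\infty$ shows that the last value of $y$ has benefit at least $\max_{x\in Q}c\cdot x$.

For a budget $b$, let $x$ be the first point of the path with $c\cdot x=z^*(b)$. This point exists and moves forward as $b$ grows. Let $x^*$ be the department's part of an optimal solution of (P). If $x\neq0$, then $x$ lies on the segment of some jump price $p$, and

$$pz^*(b)-a\cdot x\ \ge\ \phi(p)\ \ge\ p\,c\cdot x^*-a\cdot x^*\ \ge\ pz^*(b)-a\cdot x^* .$$

Hence $a\cdot x\le a\cdot x^*$, which also holds if $x=0$. Summing over the departments gives (2). ■

The plan satisfies every linear inequality that the schedule satisfies, and its total increases are no larger. If a coordinate of the schedule is *unimodal* (nondecreasing and then nonincreasing), so is that of the plan.

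At each price, rank the projects by decreasing surplus, breaking ties by larger $c_j$ and then by index. Split each change of this ranking into swaps of adjacent projects, swapping only the pairs whose order changes. This gives a sequence of rankings, called *steps* $0,1,\dots,T$. In each swap one project *passes* another of smaller benefit. Therefore **each pair swaps at most once**.

The first $k$ projects at a step are its *leaders*. The *life* of a project runs from the first to the last step at which it is a leader. A project that passes $j$ stays ahead of $j$, so

$$\text{a project is passed at most }k-1\text{ times during its life.}\tag{6}$$

A *cover* is a sequence of vectors $w(t)\in[0,1]^N$ such that $w_j(t)=1$ when $j$ is a leader and $w_j(t)=0$ outside the life of $j$. Given a cover, let $t$ be the step of the ranking at price $p$. Put $y_j(p)=w_j(t)$ if $s_j(p)\ge0$, and $y_j(p)=0$ otherwise. Since $\phi(p)$ is the sum of the nonnegative surpluses of the leaders, $y$ is a schedule.

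By Lemma 1, a cover thus gives a lossless plan with load at most $\max_t\sum_jw_j(t)$. The number of starts of $j$ is at most one plus the total decrease of $w_j$ during its life.

**Theorem 1.** For all positive integers $k$ and $r$,

$$\kappa(k,r)\le k+\sum_{d=1}^{k-1}\Big(1-\frac{d(r-1)}{k-1}\Big)^+ .$$

For $r=1$, all variables of the plan can be made unimodal.

**Proof.** By (6), a project has rank at most $2k-1$ during its life. When its rank in that period is $k+d$ with $d\ge1$, let $w_j$ be the $d$th term of the sum. Ranks are distinct, so the load is as stated. Each time $j$ is passed, $w_j$ falls by at most $(r-1)/(k-1)$. By (6), its total decrease during the life of $j$ is at most $r-1$. For $r=1$, $w_j$ is the indicator of that life. ■

At most $2k-1$ lives contain any given step, so the projects can be partitioned into $2k-1$ classes within which the lives are disjoint. The plan for $r=1$ has total at most 1 in each class. Hence an extended GUB constraint can be replaced by $2k-1$ ordinary GUB inequalities without lowering the optimal value at any budget.

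A general plan need not come from a cover, because it may compensate for a missing leader by funding other projects. The following construction makes such compensation negligible.

**Theorem 2.** If $g$ and $q$ are positive integers with $gq\le k-1$, then

$$\kappa(k,r)\ge k+\frac{g(q+1-r)}{q}.$$

**Proof.** One department suffices. Let $H$ be a large integer, $L=2g+3$ and $P=H^{qL}$. We use the prices $p_t=P+2H^t$ for $1\le t\le qL$, and two kinds of projects.

- An *old* project of height $h$ has $a=c=H^h$. It is present at every $t$.
- A *young* project of type $(\gamma,\beta)$ has $c=PH^\gamma$ and $a=(P+H^\beta)c$. It is present for $t\ge\beta$, with height $\gamma+t$.

At $p_t$, a present project of height $h$ has surplus between $PH^h$ and $3PH^h$. An absent project has negative surplus.

Take $g$ old projects of each of the heights $L,2L,\dots,qL$, and $k-1-gq$ of height $(q+1)L$. Take young projects $R_j$ of type $(j,j)$ for $1\le j\le g$. Finally, take young *blockers*: one of type $(g+1,g+1)$, and $g$ of type $(g+1,iL+1)$ for each $1\le i<q$.

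For each $t$ in the following table, the set $B_t$ has $k$ members. All of them are strictly higher than every other present project.

| $t$ | $B_t$ |
|---|---|
| $j$, where $1\le j\le g$ | all old projects and $R_j$ |
| $g+1$ | all old projects and the first blocker |
| $iL$, where $1\le i\le q$ | old projects higher than $iL$, present blockers, and all $R_j$ |
| $iL+1$, where $1\le i<q$ | old projects higher than $iL$ and present blockers |

Let $b_t=a(B_t)$. For $t<t'$, optimality of the two sets at their prices gives

$$p_t\big(c(B_{t'})-c(B_t)\big)\le b_{t'}-b_t\le p_{t'}\big(c(B_{t'})-c(B_t)\big).$$

It follows that $c(B_{t'})\ge c(B_t)$, and then that $b_{t'}\ge b_t$.

Consider a lossless plan with load at most $K$ and at most $r$ starts per project. The vector $x=x(b_t)$ has benefit at least $c(B_t)$ and cost at most $a(B_t)$. Therefore

$$\sum_{j\in B_t}s_j(p_t)(1-x_j)\le\sum_{j\notin B_t}s_j(p_t)^+ .$$

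By the separation of heights, $x_j\ge1-\eta$ for all $j\in B_t$, where $\eta=3|N|/H$.

Thus $R_j$ has value at least $1-\eta$ at the $q+1$ times $j,L,2L,\dots,qL$. These alternate with the $q$ times $g+1$ and $iL+1$, $1\le i<q$. At each of the latter times, the $R_j$ have total value at most $K-k(1-\eta)$. Adding the increases of all $R_j$, we obtain

$$gr\ge(q+1)g(1-\eta)-q\big(K-k(1-\eta)\big).$$

Letting $H\to\infty$ proves the theorem. ■

For $k\ge2$, the choice $g=k-1$, $q=1$ matches Theorem 1 at $r=1$. The choice $g=1$, $q=k-1$ matches it for $(k+1)/2\le r\le k$. Also $\kappa(1,1)=1$, since a single project needs load 1. This proves the first and third cases of (5).

## 3. The Cover Algorithm

For intermediate $r$, Theorem 1 uses an additional load of about $k/(2r)$, while Theorem 2 forces about $k/(4r)$. We now construct a cover that meets the lower bound.

Fix $0<\varepsilon\le1/10$ and put

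$$D=\frac{k}{(1-\varepsilon)r},\qquad \Delta=\lceil\varepsilon D\rceil,\qquad \lambda=\lfloor2\varepsilon^2D\rfloor+2 .$$

We assume that $r$ and $D$ are sufficiently large in terms of $\varepsilon$. Then $D\le k$, $2\lambda<\Delta$ and $\lambda/\Delta=O(\varepsilon)$. All implied constants below are absolute.

A project is *$h$-close* at a step if its rank differs from $k$ by at most $h$. A swap is *central* if both ranks involved differ from $k$ by at most $10D$. The next lemma adapts Gusfield's counting argument [9].

**Lemma 2.** Each central swap can be assigned to one of its two projects, called its *owner*, so that every project owns $O(\sqrt{kD})$ swaps.

**Proof.** By Hall's theorem, it suffices to show that any set $Z$ of projects has $O(\sqrt{kD})|Z|$ central swaps between its members.

List all projects by increasing benefit. Label each by the number of members of $Z$ up to and including it. For each $h$, the sum of the labels in the first $h$ ranks never decreases and is at most $h|Z|$. A swap at ranks $h,h+1$ raises this sum by the difference of the two labels.

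Hence the label differences of all central swaps total $O(kD)|Z|$, and only $O(\sqrt{kD})|Z|$ of them exceed $\sqrt{kD}$. At most $\sqrt{kD}\,|Z|$ pairs in $Z$ have difference at most $\sqrt{kD}$, and each pair swaps at most once. ■

A *gap* of $j$ is a maximal run of steps within its life at which it is not a leader. The gap is *deep* if the rank of $j$ reaches $k+\Delta$ in it.

The *cycle* of a deep gap $G$ begins just after the preceding deep gap of $j$, or at the start of its life if there is none, and ends with $G$. Thus $j$ is a leader at the first step of the cycle. Let $\ell(G)$ be the number of times $j$ is passed during the cycle. If $\ell(G)<D$, then $j$ is $D$-close throughout the cycle.

A swap owned by $j$ is *recent* for $G$ if it occurs no later than the end of $G$, and $j$ is passed at most $13D$ times between that swap and the end of $G$.

### Cover Algorithm

Step 0. Compute the sequence of rankings and assign the central swaps by Lemma 2.

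Step 1. Call a deep gap *bad* if it has more than $\varepsilon^3D$ recent swaps, and *good* otherwise.

Step 2. Set $w_j=(1-\ell(G)/D)^+$ throughout each good deep gap $G$ of $j$. Set $w_j=0$ throughout each bad one.

Step 3. Set $w_j=1$ in the rest of the life of $j$, and $w_j=0$ outside it.

**Theorem 3.** As $r$ and $k/r$ both tend to infinity, $\kappa(k,r)=k+(1+o(1))k/(4r)$.

**Proof.** The lower bound follows from Theorem 2 with $q=2r$ and $g=\lfloor(k-1)/(2r)\rfloor$. We show that the algorithm gives at most $r$ starts per project and load at most $k+D/4+O(\varepsilon D)$. Since $\varepsilon$ is arbitrary, this suffices.

*Part 1. The number of starts.* A project is passed at least $\Delta$ times in each deep gap, so a swap is recent for at most $13D/\Delta+1$ gaps. By Lemma 2, each project has $O(\varepsilon^{-4}\sqrt r)$ bad gaps. For large $r$ this is at most $\varepsilon r-1$. By (6), the good gaps cause a total decrease of at most $k/D=(1-\varepsilon)r$. Hence there are at most $r$ starts.

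*Part 2. The order is nearly fixed.* Fix a step $t$. Let $S_0$ be the set of projects that are in a good deep gap with $\ell<D$ at $t$. Then $|S_0|<D$, and all other projects contribute at most $k+\Delta$ to the load. We may assume that $S_0$ is nonempty. Let $t_0$ be the earliest beginning of a current cycle in $S_0$, attained by $e_0$.

(A) *If $e\in S_0$ is $h$-close at a step $u\in[t_0,t]$, then it is passed at most $h+2D$ times in $(u,t]$, and it is $(2h+2D)$-close throughout $[u,t]$.*

First consider a project that is a leader at $t$ but not at $u$. Either it passes $e_0$ in $(u,t]$, or at $u$ it is a nonleader ahead of $e_0$. The number of projects of the second kind is at most the number of times $e_0$ is passed in $(t_0,u]$. So there are fewer than $D$ projects of the two kinds together.

Now, a project that passes $e$ in $(u,t]$ is one of these, or is a nonleader ahead of $e$ at $t$, or is a leader behind $e$ at $u$. The three counts are at most $D$, $D$ and $h$. The bound on the rank follows, since $e$ is $h$-close at $u$ and is a nonleader at $t$. This proves (A).

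Two members of $S_0$ *conflict* if they make a central swap in $(t_0,t]$. By (A), the owner of that swap is then passed at most $12D$ times up to $t$. It is passed fewer than $D$ further times in its current gap. The swap is therefore recent for that gap, which is good. Hence there are at most $\varepsilon^3D^2$ conflicts.

Discard the members with more than $\varepsilon^2D$ conflicts. They contribute at most $2\varepsilon D$ to the load. Let $f_1,\dots,f_g$ be the remaining members, in their order at $t$.

(B) *If $f_i$ is $D$-close at $u\in[t_0,t]$ and $|i-j|\ge\lambda$, then $f_i$ and $f_j$ have the same order at $u$ as at $t$.*

Otherwise they swap in $(u,t]$. By (A), both are $4D$-close at that moment and remain $10D$-close until $t$. They are adjacent at the swap, so every $f_l$ between them at $t$ must subsequently swap with one of them, which is a conflict. Thus $|i-j|-1\le2\varepsilon^2D$, contrary to $|i-j|\ge\lambda$.

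*Part 3. Markers.* We use a combinatorial form of the concave chains of [1, 6]. Give each nonleader at step 0 its own marker. In a swap at ranks $k,k+1$, the new leader hands its marker to the project it passes. A marker *reaches* $j$ at a step if its carrier is $j$ or is ahead of $j$. In that case $j$ is not a leader.

(C) *At every step, each past or future carrier of a marker is ahead of its current carrier. The steps at which a marker reaches a given project form an interval.*

Indeed, a carrier is behind its successor before the handover and ahead of it afterwards. This gives the first statement. If a marker reaches $j$ at two steps, then any intermediate carrier is equal to or ahead of $j$ at both. Since a pair swaps at most once, the same holds between these steps.

*Part 4. The lengths of the cycles.* Let $v_i$ be the first step of the current cycle of $f_i$, and let $\ell_i$ be its value of $\ell$. Define

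$$\alpha_i=|\{j<i: v_j>v_i\}|,\qquad \beta_i=|\{j>i: v_j\ge v_i\}| .$$

We claim that

$$\ell_i\ge i+\alpha_i+\beta_i-O(\varepsilon D).\tag{7}$$

Put $W=[v_i,t]$. We count two kinds of swaps in $W$ in which $f_i$ is passed.

First consider those after which $f_i$ is still a leader. There are at least $\beta_i-2\lambda$ of them. To see this, assume $\beta_i>2\lambda$ and take the largest $j$ with $v_j\ge v_i$. Then $j-i\ge\beta_i$. At $v_j$, both $f_i$ and $f_j$ are $D$-close. By (B), the projects $f_{i+\lambda},\dots,f_{j-\lambda}$ are then behind $f_i$ and ahead of the leader $f_j$. So $f_i$ has rank at most $k-(\beta_i-2\lambda)$ at $v_j$, whereas its rank exceeds $k$ at $t$.

Next consider those after which $f_i$ is not a leader. No marker reaches $f_i$ at $v_i$. A marker can begin to reach $f_i$ only at such a swap, one marker at a time. It therefore suffices to count the markers that reach $f_i$ during $W$.

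Let $j\le i-\lambda$. By (B), $f_j$ is ahead of $f_i$ throughout $W$. In particular, it is a leader at $v_i$. Whenever it is a nonleader in $W$, it is $D$-close, and (B) applies to it.

For each $j$ with $\Delta<j\le i-\lambda$, list the pair $(j,G)$, where $G$ is the current gap of $f_j$. If $v_j>v_i$, the life of $f_j$ began before $v_j$, so a deep gap of $f_j$ ends at $v_j-1$. List that gap as well. All listed gaps begin after $v_i$, and at least $i+\alpha_i-2\Delta-2\lambda$ pairs are listed.

For a listed pair $(j,G)$, let $U=\{f_1,\dots,f_{j-\Delta}\}$. We select at least $\Delta-2\lambda$ markers that reach $f_j$ during $G\cap W$ but reach no member of $U$ during $W$.

Case (i). Some member of $U$ is a nonleader at a step $u\in G\cap W$. By (B), each $f_l$ with $j-\Delta+\lambda\le l\le j-\lambda$ is then behind that member and ahead of $f_j$. Select the markers that these projects carry at $u$. Suppose that the marker of $f_l$ reached a member of $U$ at some step of $W$. That member would be a nonleader, and by (C) it would be behind $f_l$. This contradicts (B).

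Case (ii). All members of $U$ are leaders throughout $G\cap W$. Then $G$ is not the current gap, so it lies strictly inside $W$. Select the $\Delta$ markers that reach $f_j$ at a step of $G$ at which its rank is $k+\Delta$. They reach no member of $U$ during $G$. Since $f_j$ is a leader just before and just after $G$, (C) shows that they do not reach $f_j$ outside $G$. By (B), a marker that reaches a member of $U$ during $W$ also reaches $f_j$. Hence the selected markers reach no member of $U$ during $W$.

Now keep only the pairs whose index $j$ lies in one residue class modulo $\Delta$, chosen to retain at least a fraction $1/\Delta$ of the pairs. The markers selected for different indices are distinct by construction. Those selected for two gaps of the same project are distinct by (C), because the project is a leader between its gaps. All selected markers reach $f_i$. Their number is at least

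$$(1-2\lambda/\Delta)(i+\alpha_i-2\Delta-2\lambda)\ge i+\alpha_i-O(\varepsilon D).$$

Adding the two counts proves (7).

*Part 5. The load.* Each pair $j<i$ is counted in exactly one of $\alpha_i$ and $\beta_j$. Hence

$$\sum_{i=1}^g(i+\alpha_i+\beta_i)=\binom{g+1}{2}+\binom g2=g^2 .$$

By (7) and $g<D$, the projects $f_1,\dots,f_g$ contribute

$$\sum_{i=1}^g\Big(1-\frac{\ell_i}{D}\Big)\le g-\frac{g^2}{D}+O(\varepsilon D)\le\frac D4+O(\varepsilon D).$$

All other projects contribute at most $k+\Delta+2\varepsilon D$. ■

## 4. Nested and Shared GUB Constraints

We first replace (3) by

$$\sum_{j\in A}x_{ij}\le\rho_i(A),\quad A\subseteq N_i,\ i\in M,\tag{8}$$

where each $\rho_i$ is the rank function of a matroid. This includes nested GUB constraints within a department. Lossless plans are now defined by the optimal value of the modified problem.

The method of Theorem 1, which keeps each project throughout its life, can now have quadratic load. Take projects $(j,l)$ for $1\le l\le j\le k$. For each $h\le k$, allow at most $h$ projects with $j\le h$. With $C\gg H\gg k^2$, put

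$$c_{jl}=C+2Hj-2l,\qquad a_{jl}=(k+1)(2Hj-2l)+Hj^2+l^2 .$$

At $p=k+1+\tau$ with $|\tau|\le k$, the surpluses are positive and equal $-H(\tau-j)^2-(\tau+l)^2$ up to a common term. The greedy optimal basis contains $(j,l)$ both at $\tau=-l$ and at $\tau=j$. So all $k(k+1)/2$ projects would be kept at $\tau=0$. Nevertheless, a different method needs only a constant factor.

Fix a department. We use two classical facts [11, Chapters 40 and 42]. First, the polytope defined by (4) and (8) is the convex hull of the independent sets. Second, the sets $X$ with $|A|\le4\rho(A)$ for all $A\subseteq X$ are the independent sets of a matroid $\mathcal M_4$, the fourfold union of the given matroid.

The following algorithm combines geometric rounding, as in incremental approximation [10], with circuit exchanges, as in online selection with cancellations [3]. Its circuits are those of $\mathcal M_4$.

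### Matroid Algorithm

Step 0. Number the projects by nondecreasing $\pi_j=a_j/c_j$. Let $\bar c_j$ be the largest power of 2 not exceeding $c_j$. Give higher *priority* to larger $\bar c_j$, breaking ties by smaller index. Set $I\leftarrow\emptyset$ and $J\leftarrow\emptyset$.

Step 1. If all projects have been read, stop. Otherwise add the next project $j$ to $J$. If $J$ contains no circuit, repeat step 1.

Step 2. Move the member $e$ of lowest priority in the circuit from $J$ to $I$. Set $\tau_e=\pi_j$ and $\sigma_e=\bar c_e(\tau_e-\pi_e)$.

Step 3. If $I$ contains a circuit, delete a member of that circuit with smallest $\sigma$. Go to step 1.

**Theorem 4.** Under the constraints (8), every instance has a lossless plan in which all variables are unimodal and $\sum_{j\in A}x_{ij}(b)\le8\rho_i(A)$ for all $i$, $A\subseteq N_i$ and $b$.

**Proof.** Let $X(p)$ be the set $I\cup J$ after all projects with $\pi_j\le p$ have been processed. Its members have nonnegative surplus at $p$. Each project belongs to $X(p)$ for an interval of prices, and $|X(p)\cap A|\le8\rho(A)$. By Lemma 1, it remains to show that the indicator of $X(p)$ is a schedule.

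Fix $p$ and $\theta>0$. Write $X=X(p)$ and $X_\theta=\{f\in X:s_f(p)\ge\theta\}$. Let $Y$ be the closure of $X_\theta$ in $\mathcal M_4$. We claim that every processed project $e\notin Y$ satisfies

$$\bar c_e(p-\pi_e)<2\theta .\tag{9}$$

We use induction from the highest priority downward. If $e\in J$, then $s_e(p)<\theta$, and (9) holds.

Otherwise $e$ was moved in step 2. Step 3 never shrinks the closure of $\{f\in I:\sigma_f\ge\theta\}$, and at price $p$ this set is contained in $X_\theta$. Hence $\sigma_e<\theta$. Since $e\notin Y$, its circuit in step 2 has another member $f\notin Y$. This member has higher priority and $\pi_f\le\tau_e$.

If $\bar c_f=\bar c_e$, then $\pi_f\le\pi_e$, and (9) follows from the claim for $f$. If not, then $\bar c_f\ge2\bar c_e$, and

$$\bar c_e(p-\pi_e)=\sigma_e+\bar c_e(p-\tau_e)<\theta+\tfrac12\bar c_f(p-\pi_f)<2\theta .$$

This proves (9). As $c_e<2\bar c_e$, every project with surplus at least $4\theta$ lies in $Y$.

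Let $B$ be an independent set of the original matroid that attains $\phi(p)$ and has only positive surpluses. Put $B_\theta=\{e\in B\setminus X:s_e(p)\ge4\theta\}$. Let $X'$ be a basis of $X_\theta$ in $\mathcal M_4$.

For $e\in B_\theta$, the set $X'\cup\{e\}$ is dependent in $\mathcal M_4$. So some $A\subseteq X'$ satisfies $|A|=4\rho(A)=4\rho(A\cup\{e\})$. By submodularity, the subsets of $X'$ with $|A|=4\rho(A)$ are closed under union. Their union $Z$ therefore satisfies $|Z|=4\rho(Z)$ and spans $B_\theta$ in the original matroid.

Since $B$ is independent, $\rho(Z)\ge|Z\cap B|+|B_\theta|$. Consequently

$$|X_\theta\setminus B|\ge|Z\setminus B|\ge4|B_\theta| .$$

Integrating over $\theta>0$ gives $\sum_{X\setminus B}s_j(p)\ge\sum_{B\setminus X}s_j(p)$. Thus $X$ has surplus at least $\phi(p)$. ■

So far no constraint other than the budget has linked different departments. Suppose instead that (3) is replaced by the single constraint $\sum_i\sum_jx_{ij}\le k$. For the maximum sum objective this is the case $m=1$ of (P), so load $2k-1$ suffices. The maximin objective behaves differently.

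**Theorem 5.** Let $m$ departments share a bound $k\ge3$, and allow one start per project. Every instance has a lossless plan with $\sum_i\sum_jx_{ij}(b)\le m(2k-1)$ for all $b$. No bound smaller than $m(k-2)$ suffices for all instances.

**Proof.** Giving each department its own bound $k$ can only raise the optimal value. The upper bound therefore follows from Theorem 1.

For the lower bound, give department $i$ a set of $k-3$ small projects with $a=c=1$. Give it also the projects $G_u$ for $u=i,\ i+m,\ i+2m$, with benefit $k^u$ and cost $H^u$, where $H$ is large.

For $1\le t\le2m$, let $F_t$ consist of the small projects and the $G_u$ with $u\le t$ in the department of $G_t$. Then $|F_t|\le k-1$ and $c(F_t)\le2k^t$. Each other department obtains benefit $c(F_t)$ from a fraction $c(F_t)/k^u$ of its project $G_u$ with $t<u<t+m$. These fractions total at most $2/(k-1)\le1$. Together with $F_t$, they cost at most $b_t=2H^{t+m-1}$. Hence $z^*(b_t)\ge c(F_t)$.

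At budget $b_t$, each $G_u$ with $u\ge t+m$ has value at most $2/H$. So a lossless plan gives each member of $F_t$ a value of at least $1-\eta$, where $\eta=4k^{3m}/H$.

For each $i\le m$, this holds for the $k-2$ members of $F_i$ both at $b_i$ and at $b_{i+m}$. With one start, each of them must have value at least $1-2\eta$ at the intermediate budget $b_m$. The total at $b_m$ is at least $m(k-2)(1-2\eta)$. Let $H\to\infty$. ■

## 5. Numerical Example

Let $m=2$ and $k_1=k_2=2$. Department 2 has one project with $a=c=38$. Department 1 has the following projects.

| $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $c_{1j}$ | 4 | 6 | 12 | 26 |
| $a_{1j}$ | 1 | 4 | 9 | 44 |

The leaders are initially $\{1,2\}$. They become $\{1,3\}$ at $p=5/6$, $\{2,3\}$ at $p=3/2$, and $\{3,4\}$ at $p=2$. For $r=1$, Theorem 1 gives the schedule

$$\emptyset,\ \{1\},\ \{1,2\},\ \{1,2,3\},\ \{2,3\},\ \{3,4\},$$

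with jumps at $p=1/4,\ 2/3,\ 5/6,\ 3/2,\ 2$. The resulting plan for department 1 compares with the optimal solution as follows.

| $b$ | $z^*(b)$ | Optimal solution | Plan | Cost of the plan in both departments |
|---|---|---|---|---|
| 5 | 4 | (1, 0, 0, 0) | (1, 0, 0, 0) | 5 |
| 15 | 10 | (1, 1, 0, 0) | (1, 1, 0, 0) | 15 |
| 26 | 16 | (1, 0, 1, 0) | (1, 1, 1/2, 0) | 25.5 |
| 31 | 18 | (0, 1, 1, 0) | (1, 1, 2/3, 0) | 29 |
| 91 | 38 | (0, 0, 1, 1) | (0, 0, 1, 1) | 91 |

The optimal solution starts project 2 twice. The plan starts it once and has load $3=2k_1-1$.

## 6. Conclusions

We have measured the room that the extended GUB constraints need in order to limit restarts without losing value at any budget. In the worst case, one start per project requires load exactly $2k-1$, and keeping the original bound requires $k$ starts. When $r$ and $k/r$ are both large, the additional load for $r$ starts is asymptotic to $k/(4r)$.

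With one start per project, a factor of 8 suffices for arbitrary matroid constraints within departments. No factor independent of $m$ suffices when the departments share a bound. Two questions remain open: the exact value of $\kappa(k,r)$ for $2\le r\le k/2$, and the best factor for matroids, which lies between 2 and 8 by Theorems 2 and 4.
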